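# A SHORT PROOF OF CONVEXITY FOR EXPECTED RESIDUAL MODELS OF STOCHASTIC AFFINE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agdeppa, Yamashita and Fukushima proved that the regularized gap function and the D-gap function of an affine variational inequality problem with a positive definite matrix are convex once their parameter reaches explicit thresholds. They deduced the convexity of two expected residual (ER) models. Their proof for the D-gap function rests on Lagrangian duality. We obtain the same thresholds by completing one square. The argument uses no multipliers and applies to every nonempty closed convex feasible set. It also gives strong convexity above the thresholds. The modulus printed in the original theorem is false in general. For each matrix and each parameter greater than one, we find the largest modulus valid for all constant terms and feasible sets. Finally, under moment assumptions, the ER models are convex for large parameters even if only the mean of the matrix is positive definite.

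**Key words:** *stochastic affine variational inequality problem, expected residual method, regularized gap function, D-gap function, convexity, distance function*

**Mathematics Subject Classification:** *65K10, 90C15, 90C33*

---

## 1 Introduction

Given $M\in R^{n\times n}$, $q\in R^n$ and a nonempty closed convex set $S\subseteq R^n$, the affine variational inequality problem (AVIP) asks for a point $x\in S$ with

$$\langle Mx+q,\,y-x\rangle\ge 0,\quad \forall y\in S.$$

In its stochastic version (SAVIP), the data depend on an outcome $\omega$ in a probability space $(\Omega,\mathcal F,P)$, and a single point rarely solves the problem for every outcome. The *expected residual* (ER) method, introduced by Chen and Fukushima [2] for linear complementarity problems, therefore minimizes the mean of a residual function. Whether this minimization is a convex problem depends on the residual chosen.

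Two standard choices are the regularized gap function of Fukushima [5] and the D-gap function of Peng [9]. Luo and Lin [6] used the first in an ER model. Agdeppa, Yamashita and Fukushima [1, Theorem 2.1] showed that both are convex for large parameters when $M$ is positive definite and $S=\{y\mid Ay=b,\ y\ge0\}$. From this they derived two convex ER models [1, Theorem 3.1]. As they explain, their result extends Peng's theorem for complementarity problems [8]. Convex ER formulations were studied further in [3, 4].

The difficulty lies in the D-gap function, which is a difference of two maxima. In [1], the subtracted maximum is replaced by the optimal value of a dual quadratic program. The proof computes the nine-term dual objective, invokes strong duality, takes a Hessian, and refers to [8] for the final matrix inequality. The extension to general cones indicated in [1, Remark 2.2] assumes Slater's condition.

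In this paper we leave the first maximum alone and complete the square in the second. What appears is a squared distance to $S$ with a positive sign. This term is convex, so the rest of the proof is a comparison of quadratic forms. No dual problem, description of $S$ or constraint qualification is needed.

The ingredients are classical. Completing the square underlies the projection formula for the regularized gap function in [5]. The closest argument we know is that of Patrinos, Stella and Bemporad [7, Theorem 2.3]. They prove that the forward-backward envelope of a convex quadratic plus a convex function is convex for small step sizes, by splitting it into a quadratic and a Moreau envelope composed with an affine map. Our contribution is to apply such a splitting to the subtracted term of the D-gap function, where $M$ need not be symmetric. For the regularized gap function we keep the argument of [1].

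We recover every convexity assertion of [1, Theorems 2.1 and 3.1], and strong convexity on the same parameter ranges. The one assertion we do not recover is the value "$\beta$" given there for the modulus. Example 2.4 shows that it is false, and we correct it.

Section 2 contains the proof and shows that its constants are sharp. Section 3 treats the ER models, and Section 4 concludes.

## 2 Convexity of the Two Gap Functions

Let $G(x)=Mx+q$. For $\alpha>0$, the regularized gap function and the D-gap function are

$$f_\alpha(x)=\max_{y\in S}\left\{\langle G(x),x-y\rangle-\frac1{2\alpha}\|y-x\|^2\right\},\qquad g_\alpha(x)=f_\alpha(x)-f_{1/\alpha}(x).\tag{2.1}$$

The function $g_\alpha$ serves as a residual when $\alpha>1$, but the next theorem does not need this restriction.

We call $h$ *strongly convex with modulus* $\sigma>0$ if $h-\frac\sigma2\|\cdot\|^2$ is convex. A matrix $M$, symmetric or not, is *positive definite* if $x^TMx>0$ for all $x\neq0$. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. Put

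$$P_\alpha=M+M^T-\frac1\alpha I,\qquad Q_\alpha=P_\alpha-\frac1\alpha M^TM .$$

**Theorem 2.1.** *Let $S$ be nonempty, closed and convex, and let $\alpha>0$. For every $M$ and $q$, the functions*

$$f_\alpha(x)-\tfrac12x^TP_\alpha x\qquad\text{and}\qquad g_\alpha(x)-\tfrac12x^TQ_\alpha x\tag{2.2}$$

*are convex on $R^n$. If $M$ is positive definite and $\beta_{\min}$ is the least eigenvalue of $M+M^T$, this has the following consequences.*

(a) *$f_\alpha$ is convex for $\alpha\ge1/\beta_{\min}$. For $\alpha>1/\beta_{\min}$, it is strongly convex with modulus $\beta_{\min}-1/\alpha$.*

(b) *$g_\alpha$ is convex for $\alpha\ge\bar\alpha$, where*

$$\bar\alpha=\max_{\|x\|=1}\frac{1+\|Mx\|^2}{2x^TMx}.$$

*For $\alpha>\bar\alpha$, it is strongly convex with modulus $\beta_{\min}(1-\bar\alpha/\alpha)$.*

*Proof.* For fixed $y$, the expression in braces in (2.1) is $\frac12x^TP_\alpha x$ plus an affine function of $x$. So the first function in (2.2) is a maximum of affine functions, and is convex.

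Let $d_S(u)=\min_{y\in S}\|y-u\|$. Completing the square gives

$$-f_{1/\alpha}(x)=\min_{y\in S}\left\{\langle G(x),y-x\rangle+\frac\alpha2\|y-x\|^2\right\}=\frac\alpha2\,d_S\Big(x-\frac{G(x)}\alpha\Big)^2-\frac{\|G(x)\|^2}{2\alpha},$$

that is,

$$g_\alpha(x)=f_\alpha(x)-\frac{\|G(x)\|^2}{2\alpha}+\frac\alpha2\,d_S\Big(x-\frac{G(x)}\alpha\Big)^2.\tag{2.3}$$

The last term is convex, since the distance to a convex set is convex and nonnegative and $G$ is affine. Also, $\|G(x)\|^2$ is $x^TM^TMx$ plus an affine function. Thus the second function in (2.2) is the first plus a convex function.

Now (a) follows from $P_\alpha\succeq(\beta_{\min}-1/\alpha)I$. The definition of $\bar\alpha$ says that $\bar\alpha(M+M^T)\succeq I+M^TM$. Hence, for $\alpha\ge\bar\alpha$,

$$Q_\alpha\succeq\Big(1-\frac{\bar\alpha}\alpha\Big)(M+M^T)\succeq\beta_{\min}\Big(1-\frac{\bar\alpha}\alpha\Big)I,\tag{2.4}$$

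which gives (b). □

**Remark 2.2.** Strong convexity is stated in [1] on the ranges $\alpha\ge(1+\beta)/\beta_{\min}$ for $f_\alpha$ and $\alpha\ge\bar\alpha+\beta$ for $g_\alpha$, where $\beta>0$. On these ranges, the moduli in Theorem 2.1 are at least $\beta/\alpha$ and $\beta\beta_{\min}/\alpha$, respectively.

The rest of this section is not needed for the proof. It shows that the matrices in (2.2) cannot be improved, even for linear complementarity problems.

**Proposition 2.3.** *Let $M$ be any matrix and let $\alpha>1$. Take $S=R^n_+$ and $q=e-Me$, where $e=(1,\dots,1)^T$. Then $\nabla^2f_\alpha=P_\alpha$ and $\nabla^2g_\alpha=Q_\alpha$ in a neighborhood of $e$.*

*Proof.* Since $G(e)=e$ and $\alpha>1$, every $x$ near $e$ satisfies, componentwise,

$$x/\alpha-G(x)<0\qquad\text{and}\qquad x-G(x)/\alpha>0.$$

The first vector is the gradient at $y=0$ of the concave function of $y$ maximized in (2.1). So $y=0$ is the maximizer, and $f_\alpha(x)=\langle G(x),x\rangle-\|x\|^2/(2\alpha)$. By the second inequality, the distance term in (2.3) vanishes. Differentiating twice gives both formulas. □

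Fix $M$ and $\alpha>1$. By Theorem 2.1 and Proposition 2.3, $g_\alpha$ is convex for all $q$ and $S$ if and only if $Q_\alpha\succeq0$. It is strongly convex with modulus $\sigma$ for all $q$ and $S$ if and only if $Q_\alpha\succeq\sigma I$. The same holds for $f_\alpha$ with $P_\alpha$. These equivalences remain true if $S$ ranges only over the polyhedra of [1], which include $R^n_+$.

For positive definite $M$, therefore, neither threshold can be lowered within the range $\alpha>1$. The least eigenvalues of $P_\alpha$ and $Q_\alpha$, when positive, are the best uniform moduli. In particular, whenever the modulus printed in [1] is valid for all $q$ and $S$, it follows from (2.2). It is not always valid.

**Example 2.4.** Let $n=1$, $M=1$, $q=0$ and $S=R_+$, so that $\beta_{\min}=2$ and $\bar\alpha=1$. For any $\beta>0$, the value $\alpha=1+\beta$ lies in both ranges of Remark 2.2, and [1, Theorem 2.1] asserts the modulus $\beta$ for both functions. However, Proposition 2.3 gives

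$$f_\alpha''(1)=2-\frac1\alpha<2,\qquad g_\alpha''(1)=2-\frac2\alpha<2.$$

The assertion thus fails for every $\beta\ge2$. Since $\beta$ can be arbitrarily large, changing the definition of the modulus by a constant factor does not help. Taking $\Omega$ to be a single point refutes the modulus in [1, Theorem 3.1] as well.

## 3 Convexity of the ER Models

Let $G(x,\omega)=M(\omega)x+q(\omega)$, and suppose that $S(\omega)=\{y\mid A(\omega)y=b(\omega),\ y\ge0\}$ is nonempty for every $\omega$. Define $f_\alpha(x,\omega)$, $g_\alpha(x,\omega)$, $P_\alpha(\omega)$ and $Q_\alpha(\omega)$ from these data as in Section 2. For a fixed $\tau>0$, the models of [1] are

$$\begin{array}{lll}
\text{ER-R}\quad&\min\ \theta^R_\alpha(x)=E\big[f_\alpha(x,\omega)+\tau\|A(\omega)x-b(\omega)\|\big]\quad&\text{s.t. }x\ge0,\\[4pt]
\text{ER-D}&\min\ \theta^D_\alpha(x)=E\big[g_\alpha(x,\omega)\big]&\text{s.t. }x\in R^n.
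\end{array}$$

We assume throughout that the model under discussion is well defined: its data and integrand are measurable, and the expectation exists in $(-\infty,+\infty]$ for every $x$.

**Theorem 3.1.** *Suppose that, for some $\beta_0>0$, we have $x^TM(\omega)x\ge\beta_0\|x\|^2$ for all $x$ and $\omega$.*

(a) *$\theta^R_\alpha$ is convex for $\alpha\ge1/(2\beta_0)$. For $\alpha>1/(2\beta_0)$, it is strongly convex with modulus $2\beta_0-1/\alpha$.*

(b) *If $M(\omega)$ is also bounded on $\Omega$, then $\theta^D_\alpha$ is convex for $\alpha\ge\bar\alpha$, where now*

$$\bar\alpha=\sup_{\omega\in\Omega,\ \|x\|=1}\frac{1+\|M(\omega)x\|^2}{2x^TM(\omega)x}<\infty.$$

*For $\alpha>\bar\alpha$, it is strongly convex with modulus $2\beta_0(1-\bar\alpha/\alpha)$.*

*Proof.* For every $\omega$, the least eigenvalue of $M(\omega)+M(\omega)^T$ is at least $2\beta_0$, and the threshold in Theorem 2.1(b) is at most $\bar\alpha$. Put $\sigma=2\beta_0-1/\alpha$ in (a) and $\sigma=2\beta_0(1-\bar\alpha/\alpha)$ in (b). By Theorem 2.1 and the convexity of the penalty term, the integrand minus $\frac\sigma2\|x\|^2$ is convex in $x$ for every $\omega$. Taking expectations preserves the convexity inequality. □

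Since (2.2) is convex for every matrix, we may also take expectations before comparing quadratic forms. Positive definiteness is then needed only on average. A condition on the mean matrix was used in [4] for a different residual function.

**Theorem 3.2.** *Suppose that $E\|M(\omega)\|<\infty$ and that $\bar M=E[M(\omega)]$ is positive definite. Let $\mu$ be the least eigenvalue of $\bar M+\bar M^T$.*

(a) *$\theta^R_\alpha$ is convex for $\alpha\ge1/\mu$. For $\alpha>1/\mu$, it is strongly convex with modulus $\mu-1/\alpha$.*

(b) *If also $E\|M(\omega)\|^2<\infty$, then $\theta^D_\alpha$ is convex for $\alpha\ge\hat\alpha$, where*

$$\hat\alpha=\max_{\|x\|=1}\frac{1+E\|M(\omega)x\|^2}{2x^T\bar Mx}.$$

*For $\alpha>\hat\alpha$, it is strongly convex with modulus $\mu(1-\hat\alpha/\alpha)$.*

*Proof.* The moment assumptions make $P_\alpha(\omega)$ integrable in (a) and $Q_\alpha(\omega)$ integrable in (b). Taking expectations in (2.2), and adding the convex penalty in case (a), shows that

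$$\theta^R_\alpha(x)-\tfrac12x^TE[P_\alpha(\omega)]x\qquad\text{and}\qquad\theta^D_\alpha(x)-\tfrac12x^TE[Q_\alpha(\omega)]x$$

are convex. For (a), we have $E[P_\alpha(\omega)]\succeq(\mu-1/\alpha)I$. For (b), the definition of $\hat\alpha$ gives $\hat\alpha(\bar M+\bar M^T)\succeq I+E[M(\omega)^TM(\omega)]$. As in (2.4), it follows that $E[Q_\alpha(\omega)]\succeq\mu(1-\hat\alpha/\alpha)I$ for $\alpha\ge\hat\alpha$. □

**Example 3.3.** Let $n=1$, and let $M(\omega)$ take the values $3$ and $-1$ with probability $\frac12$ each. Theorem 3.1 does not apply, because one realization is negative. Since $\bar M=1$ and $E[M(\omega)^2]=5$, Theorem 3.2 shows that ER-D is convex for every $\alpha\ge3$.

## 4 Conclusion

The convexity theorem of Agdeppa, Yamashita and Fukushima follows from identity (2.3) and two elementary facts: a maximum of affine functions is convex, and so is the squared distance to a convex set. The proof keeps their thresholds, covers all nonempty closed convex feasible sets, and corrects the modulus of strong convexity. Taking expectations gives the convexity of their ER models, either under their hypotheses or under moment assumptions with a positive definite mean matrix.
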